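# The optimal number of strongly consistent forecasts for stationary Gaussian processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how often the conditional mean of an unknown stationary Gaussian process can be forecast with almost surely vanishing error, when the forecaster observes one trajectory and may abstain. For every $a>0$ we construct a forecaster which issues at least $n^{a/\log\log n}$ forecasts by time $n$, for all large $n$, and is strongly consistent for every zero-mean stationary Gaussian process. It needs no ergodicity, no mixing and no condition on the spectrum. We also prove that $a$ cannot be replaced by any unbounded sequence, even for spectral densities between $1/2$ and $3/2$.

## I. Introduction

Stationary Gaussian processes are the basic model of linear prediction theory [1]. If the covariance is known, the best forecast of the next value is a known linear function of the observed past.

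In this paper we study how often that forecast can be learned from the trajectory itself.

**Motivation.** Cover [2] asked whether the conditional mean of an ergodic process can be estimated with an error that tends to zero almost surely. For binary processes it cannot [3], [4]. The Gaussian case was recorded as open in [5, Remark 2], and it is the subject of [6].

The standard relaxation is *intermittent estimation*, where forecasts are issued only along stopping times [7]–[10]. It leads to two questions. Is there one intermittent forecaster for all Gaussian processes? If so, how many forecasts can it guarantee? To our knowledge, the published literature answers neither.

**Contribution.** We answer both questions. A number $\varphi(n)$ of forecasts by time $n$ can be guaranteed, together with strong consistency for all zero-mean stationary Gaussian processes, if and only if
$$\log\varphi(n)=O\!\left(\frac{\log n}{\log\log n}\right).$$
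The question of [5], [6] is the extreme case $\varphi(n)=n$, so its answer is negative.

The positive part rests on a finite-sample inequality which holds uniformly over all covariance functions. It bounds the largest squared error of $k$ consecutive forecasts at the price of a factor $\log(2k)$.

**Related work.** Three lines of research are relevant.

**Forecasting at every time.** Schäfer [11] and Györfi and Sancetta [6] obtain strong consistency under conditions on the coefficients of the process. For all ergodic Gaussian processes, the time average of the squared error can be driven to zero [12]. Finite-sample bounds in expectation for other processes with long memory appear in [13], [14]. In contrast, we control every issued forecast almost surely and do not restrict the covariance.

**Intermittent estimation.** This approach was introduced by Morvai [7] and developed by Morvai and Weiss [8], [9]. For real-valued processes, the guarantee of [9] for the conditional mean assumes that it is an almost surely continuous function of the past. The closest work is that of Molnár-Sáska and Morvai [10], who treat Gaussian processes. As far as we know, their guarantee covers a subclass, and the optimal number of forecasts is not considered there.

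**Techniques.** We use several known ideas.

- Choosing the time scale at random comes from selective prediction [15], [16].
- Randomising Fourier phases is the surrogate data method of [17]. Random signs are used to flatten a vector in [18]. Our band filters alternate as in Wilson bases [19].
- Commuting a learned filter with an unknown one is a device from adaptive signal recovery [20].
- The least squares potential argument is from [21], and the analysis of exponential weights is from [22].

**Paper outline.** Section II states the problem and Section III describes the forecasting procedure. Section IV contains the positive results and Section V the converse. Section VI concludes. All proofs are in the Appendix.

## II. Problem formulation

### Notation and terminology

Logarithms are natural unless a base is shown. The letters $C,c$ denote positive absolute constants which may change between occurrences.

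A *filter* is a finitely supported real sequence $a=(a_j)$. We write
$$(a*y)_t=\sum_j a_jy_{t-j},\qquad a(\omega)=\sum_j a_je^{-\mathrm ij\omega}.$$
The identity filter is $\delta$. A filter is *monic* if $a_0=1$ and $a_j=0$ for $j<0$. Its degree is the largest $j$ with $a_j\neq0$. A monic filter $F$ defines the forecast $y_t-(F*y)_t$ of $y_t$, which involves only earlier values.

Integrals and norms on the circle are taken with respect to $d\omega/2\pi$, and $\hat h(j)=\int h(\omega)e^{\mathrm ij\omega}$.

**Assumption II.1.** The process $(Y_t)_{t\in\mathbb Z}$ is real, stationary and Gaussian, with mean zero.

The learner observes $Y_1,Y_2,\dots$ and does not know the covariance. Define
$$\mu_t=\mathbf E[Y_t\mid Y_1,\dots,Y_{t-1}],\qquad \sigma_p^2=\mathbf E(Y_{p+1}-\mu_{p+1})^2 .$$
The sequence $\sigma_p^2$ is nonincreasing, and $\sigma_0^2$ is the variance of $Y_t$.

**Definition II.1 (Intermittent forecaster).** At each time $t$, an intermittent forecaster either abstains or outputs a real number $\hat Y_t$, as a measurable function of $Y_1,\dots,Y_{t-1}$. It is *randomised* if it may also use a seed independent of $Y$. Let $\mathcal T$ be the set of times at which it does not abstain, and let $\nu(n)=|\mathcal T\cap[1,n]|$. The forecaster is *strongly consistent* for $Y$ if, almost surely, $\hat Y_t-\mu_t\to0$ along $\mathcal T$.

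**Definition II.2.** A function $\varphi:\mathbb N\to[1,\infty)$ is *attainable* if some forecaster has the following two properties for every process satisfying Assumption II.1. It is strongly consistent, and almost surely $\nu(n)\ge\varphi(n)$ for all large $n$.

**Problem II.1.** Determine the attainable functions.

**Remark II.1.** Assumption II.1 allows spectral lines, spectral gaps and perfectly predictable processes. Empirical covariances may converge arbitrarily slowly, or to the wrong limit. Covariance matrices may be singular or exponentially ill-conditioned. Our procedure therefore does not estimate the covariance.

## III. Forecasting framework

We first describe a randomised *block procedure* which issues $k$ consecutive forecasts. Its parameters are integers
$$N\ge N_0,\qquad 1\le p\le N/2,\qquad 1\le k\le N^{1/100},\tag{1}$$
where $N_0$ is an absolute constant. Set
$$m=\lfloor N^{1/20}\rfloor,\qquad L=3m,\qquad T=\lfloor N/L\rfloor,\qquad R=N^{2\sqrt L}.$$
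Let $\kappa_0,\dots,\kappa_{L-1}$ be proportional to $(1+|s-m|/k)^{-2}$ and sum to one. Then
$$\kappa_s\ge\frac1{3k}\Big(1+\frac{|s-m|}k\Big)^{-2}\ge\frac1{3L^2}.\tag{2}$$

The first two steps take a sequence $W_1,W_2,\dots$ and learn one filter which is accurate on average over $L$ future times. The third step turns this into accuracy at each of $k$ times.

**Step 1: candidate filters.** For $1\le q\le p$ and $\tau>2q$, put
$$x_i=(W_{i-1},\dots,W_{i-q})^T,\qquad V_\tau=\sum_{i=q+1}^{\tau-1}x_ix_i^T .$$
If $V_\tau$ is invertible, put
$$w_i=x_i^TV_\tau^{-1}x_\tau\quad(q<i<\tau),\qquad \ell_\tau=x_\tau^TV_\tau^{-1}x_\tau=\sum_iw_i^2 .$$
Let $a^\tau$ be the monic filter with $a^\tau_{\tau-i}=-w_i$ for $q<i<\tau$ and no further nonzero coefficients. Since $\sum_iw_ix_i=x_\tau$,
$$(a^\tau*W)_{\tau-j}=0,\qquad j=1,\dots,q.\tag{3}$$

A *candidate* is a pair $e=(q,b)$. Here $1\le q\le p$, and $b$ is a monic filter of degree at most $\min(q,L-1)$ with coefficients in $N^{-2}\mathbb Z\cap[-R,R]$. Let $\mathcal E$ be the finite set of candidates. Define
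$$F^{e,\tau}=\begin{cases}b*a^\tau,&\text{if }V_\tau\text{ is invertible and }\ell_\tau\le1,\\ \delta,&\text{otherwise.}\end{cases}$$
This filter is computed from $W_1,\dots,W_{\tau-1}$. Its degree is less than $\tau$, and
$$\|F^{e,\tau}\|_2\le\sqrt2\,LR.\tag{4}$$
Its forecasts are $\hat W^e_{\tau,s}=W_{\tau+s}-(F^{e,\tau}*W)_{\tau+s}$, for $0\le s<L$.

**Step 2: selection.** Draw $\tau_1$ uniformly from $\{N+1,\dots,N+L\}$ and put $\tau_i=\tau_1+(i-1)L$. Let $B=L^3|W_1|$, and let $[\,\cdot\,]$ denote clipping to $[-B,B]$. Define the losses
$$l_i(e)=\sum_{s=0}^{L-1}\kappa_s\big(W_{\tau_i+s}-[\hat W^e_{\tau_i,s}]\big)^2$$
and the distributions on $\mathcal E$
$$\pi_i(e)\propto\exp\Big(-\frac1{B^2\sqrt T}\sum_{i'<i}l_{i'}(e)\Big).$$
Draw $I$ uniformly from $\{1,\dots,T\}$, and draw $\hat e$ from $\pi_I$. The output is $\tau=\tau_I$ and $F=F^{\hat e,\tau}$. If $B=0$, take $F=\delta$.

**Step 3: phase randomisation.** Fix an even real function $\psi$ supported in $(-1,1)$ such that
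$$\sum_{r\in\mathbb Z}\psi(x-r)^2=1,\qquad \Big|\int_{\mathbb R}\psi(x)e^{\mathrm i\xi x}dx\Big|\le Ce^{-c|\xi|^{3/4}}.\tag{5}$$
Such functions are standard [23]. One example is $\cos(\frac\pi2\vartheta(|x|))$, where $\vartheta$ is of Gevrey class $4/3$, vanishes on $(-\infty,1/3]$ and satisfies $\vartheta(x)+\vartheta(1-x)=1$.

Draw independent uniform signs $\varepsilon_0,\dots,\varepsilon_{2k}$, and extend them to an even $4k$-periodic sequence. Put
$$U(\omega)=\sum_{r\in\mathbb Z}\varepsilon_r\,\mathrm i^r\,\psi\Big(\frac{2k\omega}\pi-r\Big),\qquad u_j=\hat U(j)\,\mathbf 1\{|j|\le m\}.$$
Since $U(-\omega)=\overline{U(\omega)}$, the filter $u$ is real.

The block procedure runs Steps 1 and 2 on
$$W_i=(u*Y)_{i+m},$$
and applies the resulting filter to the original data:
$$\hat Y_t=Y_t-(F*Y)_t,\qquad t\in\mathcal B=\{\tau+2m,\dots,\tau+2m+k-1\}.$$
The variable $W_i$ involves only $Y_i,\dots,Y_{i+2m}$. Hence $\hat Y_t$ uses only $Y_1,\dots,Y_{t-1}$ and the random draws. Moreover, $\mathcal B\subset(N,3N]$.

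**Remark III.1 (Interpretation of the steps).** By (3), only the first $L$ coefficients of a filter of degree $q$ act on $a^\tau*W$ during the next $L$ times. Step 1 thus reduces a problem with $p$ parameters to one with $L$ parameters, and Step 2 solves the smaller problem. In Step 3, $W$ has almost the same law as $Y$ and is almost independent of the signs. Since filters commute, the error on $Y$ is essentially a combination of the errors on $W$ with independent random signs.

## IV. Main results

**Theorem IV.1.** *Let Assumption II.1 hold with $\sigma_0=1$, and let $N,p,k$ satisfy (1). Then the block procedure satisfies*
$$\mathbf E\min\Big\{1,\max_{t\in\mathcal B}(\hat Y_t-\mu_t)^2\Big\}\le C\log(2k)\,r_N,$$
*with*
$$r_N=\sigma_p^2-\sigma_{3N}^2+\sqrt{\frac{p\log N}N}+N^{-1/40}.$$

The proof is Proof A.7 in the Appendix.

The normalisation $\sigma_0=1$ loses nothing, since multiplying the data by a positive constant multiplies the forecasts by that constant. The term $\sigma_p^2-\sigma_{3N}^2$ admits no rate of decay, but it telescopes over scales. Choosing the scale at random gives the following result.

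**Theorem IV.2.** *For every $a>0$ there is a nonrandomised intermittent forecaster which is strongly consistent for every process satisfying Assumption II.1. On every input sequence it satisfies*
$$\nu(n)\ge n^{a/\log\log n}\qquad\text{for all }n\ge n_0(a).$$

The proof is Proof A.8 in the Appendix.

**Remark IV.1.** The $r$-th forecast is issued no later than time $r^{(2/a)\log\log r}$, for all large $r$. The whole set $\mathcal T$ is a function of $Y_1$, so the forecast times can be announced after the first observation.

## V. Bounded spectral density case

The order in Theorem IV.2 cannot be improved, even for well-conditioned processes.

**Theorem V.1.** *Suppose that*
$$\limsup_{n\to\infty}\ \log\varphi(n)\,\frac{\log\log n}{\log n}=\infty .$$
*For every intermittent forecaster, randomised or not, there is a process satisfying Assumption II.1, with spectral density $\frac12\le f\le\frac32$, such that almost surely*
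$$\nu(n)<\varphi(n)\ \text{ for infinitely many }n,\qquad\text{or}\qquad\sup_{t\in\mathcal T}|\hat Y_t-\mu_t|=\infty .$$

The proof is Proof A.11 in the Appendix.

A Gaussian process with a spectral density is ergodic. Theorems IV.2 and V.1 therefore solve Problem II.1.

**Corollary V.1.** *A function $\varphi$ is attainable if and only if $\log\varphi(n)=O(\log n/\log\log n)$. The answer is the same if randomisation is allowed, if only ergodic processes are considered, or if the errors are only required to stay bounded.*

**Remark V.1.** Informally, the rate arises as follows. There are about $J=\log_2n$ dyadic scales before time $n$, and the total decrease of $\sigma_p^2$ is finite. Each scale can thus carry dependence of strength about $1/J$. Dependence this weak is learned only about $\log J$ scales after it starts to matter. The unlearned variance is therefore about $(\log J)/J$. The maximum of $k$ independent Gaussian errors with this variance stays bounded exactly when $\log k=O(J/\log J)$.

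## VI. Conclusion

We have shown that one intermittent forecaster is strongly consistent for all zero-mean stationary Gaussian processes. We have also characterised the number of forecasts which such a forecaster can guarantee.

The results are information-theoretic: the constant $N_0$ is very large, and Step 2 does not run in polynomial time. Efficient procedures and vector-valued processes are left for future work. We also do not know whether one forecaster can attain $n^{a/\log\log n}$ for all $a$ at once, with a starting time which depends on $a$ and on the process.

## Appendix

### A. Proofs for the block procedure

We prove Theorem IV.1 through a series of lemmas. Throughout, $\sigma_0=1$ and $N_0$ is large. We may assume $p\log N\le N$, since otherwise the theorem is trivial.

Let $q$ be the largest integer in $[1,p]$ with $\sigma_{q-1}^2\ge1/N$. Then $\sigma_q^2\le\sigma_p^2+1/N$, so
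$$\sigma_q^2-\sigma_{3N}^2\le r_N.\tag{A.1}$$
Let $\theta$ be the monic filter of degree at most $q$ with $\mathbf E(\theta*Y)_t^2=\sigma_q^2$.

In Lemmas A.2–A.4, Steps 1 and 2 are run on a process $W$ with exactly the law of $Y$. The quantities $x_i,V_\tau,\ell_\tau,a^\tau$ refer to the above $q$. We write
$$M_t=\mathbf E[W_t\mid W_1,\dots,W_{t-1}],\qquad \beta_t=(\theta*W)_t-(W_t-M_t).$$
For $q<t\le3N$, the variable $\beta_t$ is a linear function of $W_1,\dots,W_{t-1}$, and
$$\mathbf E\beta_t^2=\sigma_q^2-\sigma_{t-1}^2\le r_N.\tag{A.2}$$

**Lemma A.1.** *For $0\le j<L$ we have $|\theta_j|\le R$.*

**Proof A.1 (of Lemma A.1).** Let $P(z)=\sum_j\theta_jz^j$, and let $Q$ be the corresponding polynomial of order $q-1$. Since $\sigma_{q-1}>0$, the following classical facts on the Yule–Walker equations and the Levinson recursion apply [1]:

- $Q$ has no zero in the closed unit disc;
- $\int|Q|^{-2}=\sigma_{q-1}^{-2}$;
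- $P(z)=Q(z)-\alpha z^qQ(1/z)$ for some $|\alpha|\le1$.

The first fact and $Q(0)=1$ give $\int\log|Q|=0$. By Jensen's inequality,
$$\int\log^+|Q|=\tfrac12\int\log^+|Q|^{-2}\le\tfrac12\log(1+N).$$
On the circle $|P|\le2|Q|$, so $\int\log^+|P|\le\frac12\log(8N)$. The function $\log|P|$ is subharmonic, and the Poisson kernel at $z$ is at most $2/(1-|z|)$. Hence $\log|P(z)|\le\log(8N)/(1-|z|)$ in the disc.

Cauchy's estimate on $|z|=1-L^{-1/2}$ now gives $|\theta_j|\le\exp(\sqrt L(\log(8N)+2))\le R$. ∎

**Lemma A.2.** *Almost surely $V_\tau$ is invertible for all $\tau>2q$, and*
$$\Lambda:=\sum_{\tau=2q+1}^{2N}\mathbf E\log(1+\ell_\tau)\le Cp\log N .$$

**Proof A.2 (of Lemma A.2).** We have $V_{2q+1}=X^TX$ with $X=(W_{q+i-j})_{i,j=1}^q$. Write each $W_t$ as a linear combination of independent standard normal variables $\xi_1,\dots,\xi_t$, in which $\xi_t$ has coefficient $\sigma_{t-1}$.

The coefficient of $\xi_q$ in $X$ is a triangular matrix with diagonal entries $\sigma_{q-1}$. Hence, given the other $\xi_t$,
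$$\det X=\sigma_{q-1}^q\prod_{j=1}^q(\xi_q-\zeta_j)$$
for some complex numbers $\zeta_j$. For every complex $\zeta$,
$$\mathbf E\log|\xi_q-\zeta|\ge\frac1{\sqrt{2\pi}}\int_{-1}^1\log|x|\,dx\ge-1 .$$
Thus $V_{2q+1}$ is almost surely invertible, and $\mathbf E\log\det V_{2q+1}\ge-q(\log N+2)$.

The inequalities of Hadamard and Jensen give $\mathbf E\log\det V_{2N+1}\le q\log(2N)$. Finally, $1+\ell_\tau=\det V_{\tau+1}/\det V_\tau$, so the sum telescopes. ∎

**Lemma A.3.** *There is a nonrandom $e^*\in\mathcal E$ such that, for the random time $\tau$ of Step 2 and every $0\le s<L$,*
$$\mathbf E\big(\hat W^{e^*}_{\tau,s}-M_{\tau+s}\big)^2\le Cr_N .$$

**Proof A.3 (of Lemma A.3).** Let $\theta'$ be $\theta$ with the coefficients of index $j\ge L$ set to zero. Round its coefficients towards zero to $N^{-2}\mathbb Z$, and call the result $b$. By Lemma A.1, $e^*=(q,b)$ is a candidate.

Fix $s$ and put $y_i=(\theta*W)_{i+s}$. For $L\le j\le q$, the index $\tau+s-j$ lies in $[\tau-q,\tau-1]$. By (3) and commutativity,
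$$(\theta'*a^\tau*W)_{\tau+s}=(\theta*a^\tau*W)_{\tau+s}=y_\tau-\Delta_\tau,$$
where
$$\Delta_\tau=x_\tau^TV_\tau^{-1}\sum_{i=q+1}^{\tau-1}x_iy_i .$$
So the forecast of the filter $\theta'*a^\tau$ differs from $M_{\tau+s}$ by $\Delta_\tau-\beta_{\tau+s}$.

The number $\Delta_\tau$ is the least squares prediction of $y_\tau$ from $x_\tau$. Adding the observation $(x_\tau,y_\tau)$ increases the minimal residual sum of squares by $(y_\tau-\Delta_\tau)^2/(1+\ell_\tau)$. Comparing with the zero coefficient vector gives
$$\sum_{\tau=2q+1}^{2N}\frac{(y_\tau-\Delta_\tau)^2}{1+\ell_\tau}\le\sum_{i=q+1}^{2N}y_i^2.\tag{A.3}$$

For fixed $\tau$, the variables $\Delta_\tau$, $\ell_\tau$ and $\beta_{\tau+s}$ are functions of $W_1,\dots,W_{\tau+s-1}$. The innovation $y_\tau-\beta_{\tau+s}$ is independent of these observations, and has variance $\sigma^2_{\tau+s-1}\in[\sigma_{3N}^2,1]$. Taking expectations in (A.3), and using (A.1) and $\ell/(1+\ell)\le\log(1+\ell)$, we obtain
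$$\sum_{\tau=2q+1}^{2N}\mathbf E\frac{(\Delta_\tau-\beta_{\tau+s})^2}{1+\ell_\tau}\le q+2Nr_N+\Lambda .$$

The time $\tau$ of Step 2 is independent of $W$. It is uniform on $TL\ge N/2$ of these indices. By Lemma A.2,
$$\mathbf E\big[(\Delta_\tau-\beta_{\tau+s})^2\mathbf 1\{\ell_\tau\le1\}\big]\le Cr_N,\qquad \mathbf P(\ell_\tau>1)\le\frac{Cp\log N}N .$$

On $\{\ell_\tau\le1\}$ we have $\|a^\tau\|_2\le\sqrt2$. Replacing $\theta'$ by $b$ then changes the forecast by at most $\sqrt2LN^{-2}(\sum_{t=1}^{3N}W_t^2)^{1/2}$, whose second moment is at most $r_N$.

On $\{\ell_\tau>1\}$ the forecast is zero. By Cauchy–Schwarz, this event contributes at most $(3\,\mathbf P(\ell_\tau>1))^{1/2}\le Cr_N$. ∎

**Lemma A.4.** *Let $(\tau,F)$ be the output of Step 2, and let $Z_s=((\theta-F)*W)_{\tau+s}$. Then*
$$\mathbf E\min\Big\{1,\sum_s\kappa_sZ_s^2\Big\}\le Cr_N .$$

**Proof A.4 (of Lemma A.4).** The values of $l_i$ lie in an interval of length $BD_i$, where $D_i=B+4\sum_s\kappa_s|W_{\tau_i+s}|$. With $\eta=1/(B^2\sqrt T)$, Hoeffding's lemma gives
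$$\log\sum_e\pi_i(e)\exp(-\eta l_i(e))\le-\eta\sum_e\pi_i(e)l_i(e)+\frac{\eta^2B^2D_i^2}8 .$$
Summing over $i$, as in [22, Theorem 2.2], yields
$$\frac1T\sum_{i=1}^T\Big(\sum_e\pi_i(e)l_i(e)-l_i(e^*)\Big)\le\frac{B^2\log|\mathcal E|}{\sqrt T}+\frac1{8T^{3/2}}\sum_{i=1}^TD_i^2 .$$
We have $\log|\mathcal E|\le CL^{3/2}\log N$ and $\mathbf EB^2=L^6$. So the right side has expectation at most $CL^8N^{-1/2}\log N\le Cr_N$.

Put $G(e)=\sum_s\kappa_s([\hat W^e_{\tau,s}]-M_{\tau+s})^2$. Given $\tau_1$, both $\pi_i$ and $[\hat W^e_{\tau_i,s}]$ are functions of the observations before $\tau_i+s$. The innovation variances therefore cancel in expectation, and
$$\mathbf EG(\hat e)\le\mathbf EG(e^*)+Cr_N .$$

Let $\Omega_0$ be the event that $|W_1|\ge1/L$ and $|M_{\tau+s}|\le L^2/2$ for all $0\le s<L$. Then $\mathbf P(\Omega_0^c)\le C/L$. On $\Omega_0$ we have $B\ge L^2$ and $|M_{\tau+s}|\le B/2$.

For real $x,y$ we have $|[x]-y|\le|x-y|+|y|\mathbf 1\{|y|>B\}$. Lemma A.3 and Cauchy–Schwarz thus give
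$$\mathbf EG(e^*)\le Cr_N+CL^{-1/2}\le Cr_N .$$

On $\Omega_0$, if clipping changes some forecast of $\hat e$, then $G(\hat e)\ge B^2/(12L^2)\ge1$ by (2). Hence
$$\mathbf E\min\Big\{1,\sum_s\kappa_s\big(\hat W^{\hat e}_{\tau,s}-M_{\tau+s}\big)^2\Big\}\le\mathbf EG(\hat e)+\frac CL\le Cr_N .$$
The lemma follows from $Z_s=\hat W^{\hat e}_{\tau,s}-M_{\tau+s}+\beta_{\tau+s}$ and (A.2). ∎

We will use the following standard maximal inequality. If $X_1,\dots,X_k$ satisfy $\mathbf Ee^{\lambda X_i}\le e^{\lambda^2v/2}$ for all real $\lambda$, then
$$\mathbf E\max_iX_i^2\le Cv\log(2k).\tag{A.4}$$

**Lemma A.5.** *The filter $u$ of Step 3 has the following properties.*

*(i) For all signs and all $\omega$, we have $\big||u(\omega)|^2-1\big|\le\eta_N:=\exp(-cN^{3/100})$.*

*(ii) For all real $z_0,\dots,z_{L-1}$,*
$$\mathbf E\max_{0\le d<k}\Big(\sum_ju_jz_{m+d+j}\Big)^2\le C\log(2k)\sum_s\kappa_sz_s^2 .$$

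**Proof A.5 (of Lemma A.5).** At each $\omega$ at most two consecutive terms of $U$ are nonzero. One is real and the other is imaginary, so $|U|=1$ by (5). Moreover,
$$\hat U(j)=\gamma_j\sum_{r\bmod4k}\varepsilon_r\,\mathrm i^re^{2\pi\mathrm irj/(4k)},\qquad\gamma_j=\frac1{4k}\int_{\mathbb R}\psi(x)e^{\mathrm i\pi jx/(2k)}dx .$$
The numbers $\gamma_j$ are real, and $|\gamma_j|\le(C/k)\exp(-c|j/k|^{3/4})$. Since $m/k\ge N^{1/25}/2$, summing $|\hat U(j)|$ over $|j|>m$ proves (i).

For (ii), fix $d$ and put
$$A_r=\mathrm i^r\sum_{|j|\le m}\gamma_jz_{m+d+j}\,e^{2\pi\mathrm irj/(4k)}.$$
Then $\sum_ju_jz_{m+d+j}=\sum_{r\bmod4k}\varepsilon_rA_r$ and $A_{-r}=\overline{A_r}$. This is a real linear combination of the independent signs $\varepsilon_0,\dots,\varepsilon_{2k}$. Its squared coefficients sum to at most $2\sum_{r\bmod4k}|A_r|^2$.

The sum of $|\gamma_j|$ over a residue class modulo $4k$ is at most $C/k$. Parseval's identity and Cauchy–Schwarz give
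$$\sum_{r\bmod4k}|A_r|^2=4k\sum_{h\bmod4k}\Big(\sum_{j\equiv h,\ |j|\le m}\gamma_jz_{m+d+j}\Big)^2\le C\sum_{|j|\le m}|\gamma_j|z_{m+d+j}^2 .$$
By (2) and $0\le d<k$, we have $|\gamma_j|\le C\kappa_{m+d+j}$. Now apply Hoeffding's lemma and (A.4). ∎

**Lemma A.6.** *Let $\Sigma,\Sigma'$ be $n\times n$ covariance matrices with $(1-\eta)\Sigma\preceq\Sigma'\preceq(1+\eta)\Sigma$ and $\eta\le1/2$. Then the total variation distance between $\mathcal N(0,\Sigma)$ and $\mathcal N(0,\Sigma')$ is at most $\eta\sqrt n$.*

**Proof A.6 (of Lemma A.6).** The matrices have the same range. On it, the eigenvalues $\lambda_i$ of $\Sigma'$ relative to $\Sigma$ lie in $[1-\eta,1+\eta]$. The Kullback–Leibler divergence is $\frac12\sum_i(\lambda_i-1-\log\lambda_i)\le n\eta^2/2$. Apply Pinsker's inequality. ∎

**Proof A.7 (of Theorem IV.1).** Now let $W_i=(u*Y)_{i+m}$, and define $Z_s$ by the formula of Lemma A.4. Put $\tilde u_j=u_{-j}$ and $\rho=Y-\tilde u*u*Y$. Then $Y_t=\sum_ju_jW_{t+j-m}+\rho_t$. For $t=\tau+2m+d\in\mathcal B$, commutativity gives
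$$\hat Y_t-\mu_t=\big(Y_t-\mu_t-(\theta*Y)_t\big)+\big((\theta-F)*\rho\big)_t+\sum_ju_jZ_{m+d+j}.$$
We bound the three terms separately.

Given $\tau$, the first term is a centred Gaussian variable of variance at most $r_N$, as in (A.2). By (A.4), its maximal square over $\mathcal B$ has expectation at most $C\log(2k)r_N$.

Given the signs, the spectral measure of $\rho$ is that of $Y$ multiplied by $(1-|u(\omega)|^2)^2$. Hence $\mathbf E\rho_t^2\le\eta_N^2$ and $\mathbf E(\theta*\rho)_t^2\le\eta_N^2$. By (4),
$$(F*\rho)_t^2\le2L^2R^2\sum_{i=1}^{3N}\rho_i^2 .$$
So the maximal square of the second term has expectation at most $CNL^2R^2\eta_N^2$. This is at most $1/N$, because $\log R\le CN^{1/40}\log N$ and $1/40<3/100$.

The third term is a function of the signs, of $W_1,\dots,W_{3N}$ and of the independent random numbers used in Step 2. By Lemmas A.5(i) and A.6, the conditional law of $(W_1,\dots,W_{3N})$ given the signs is within $\eta_N\sqrt{3N}$ of the law of $(Y_1,\dots,Y_{3N})$ in total variation.

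Up to this additive error in the expectation of a $[0,1]$-valued function, we may therefore suppose that $W$ has the law of $Y$ and is independent of the signs. Then $Z$ is independent of the signs too. Lemma A.5(ii), applied conditionally on $Z$, and Lemma A.4 give
$$\mathbf E\min\Big\{1,\max_d\Big(\sum_ju_jZ_{m+d+j}\Big)^2\Big\}\le C\log(2k)\,\mathbf E\min\Big\{1,\sum_s\kappa_sZ_s^2\Big\}\le C\log(2k)r_N .$$
Combining the three bounds proves the theorem. ∎

### B. The universal forecaster

**Proof A.8 (of Theorem IV.2).** If $\sigma_0=0$, all forecasts and all $\mu_t$ are zero. Otherwise we measure errors and the $\sigma_p$ in units of $\sigma_0$.

*The schedule.* The forecaster works in stages $r\ge r_0(a)$. In stage $r$, put $J=4^r$ and $h=10r$. Draw $j$ uniformly from $\{J+1,\dots,2J\}$, and run the block procedure with
$$N=2^j,\qquad p=2^{j-h}=N/J^5,\qquad k=\lceil\exp(8aJ/\log J)\rceil .$$
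Condition (1) holds if $r_0(a)$ is large. The forecasts of the stage are issued in $(2^J,n_r]$, where $n_r=2^{2J+2}$. These intervals are disjoint.

For large $n$, consider the last stage with $n_r\le n$. It satisfies $\frac18\log n\le J\le\log n$. Hence $\nu(n)\ge k\ge n^{a/\log\log n}$, whatever the data and the draws.

*The errors.* Generate all draws of stage $r$ from one seed $S$, uniform on $[0,1)$ and independent of $Y$. Let $\Psi_r(Y,S)$ be the minimum of $1$ and the largest squared error of the stage.

Put $v_i=\sigma_{2^i}^2$. Each increment $v_i-v_{i+1}$ occurs in at most $h+2$ of the differences $v_{j-h}-v_{j+2}$. Therefore
$$\frac1J\sum_{j=J+1}^{2J}(v_{j-h}-v_{j+2})\le\frac{h+2}J\,(v_{J/2}-v_{8J}).$$
Also $\sqrt{p\log N/N}+N^{-1/40}\le CJ^{-2}$ and $\log(2k)\le C(1+a)J/r$. By Theorem IV.1,
$$\mathbf E\Psi_r(Y,S)\le C(1+a)\big(v_{4^r/2}-v_{4^{r+2}/2}+4^{-r}\big).\tag{A.5}$$
The right side is summable in $r$.

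*Removing the randomisation.* In stage $r$, use the seed
$$S_r(Y)=n_r\log|Y_1|\bmod1,$$
with the value $0$ if $Y_1=0$. For the analysis, let $V$ be uniform on $[0,1)$ and independent of $Y$. Put $Y'=e^{V/n_r}Y$.

By Lemma A.6, applied given $V$, the laws of the first $n_r$ coordinates of $Y$ and $Y'$ are within $4n_r^{-1/2}$ in total variation. The seed $S_r(Y')=(S_r(Y)+V)\bmod1$ is uniform and independent of $Y$.

For a fixed seed, multiplying the data by a positive constant leaves the forecast times unchanged. It multiplies the forecasts and the linear functions $\mu_t$ by that constant. Consequently,
$$\mathbf E\Psi_r(Y,S_r(Y))\le\mathbf E\Psi_r(Y',S_r(Y'))+4n_r^{-1/2}\le e^2\,\mathbf E\Psi_r(Y,S)+4n_r^{-1/2}.$$
By (A.5), the sum $\sum_r\Psi_r(Y,S_r(Y))$ has finite expectation. Its terms thus tend to zero almost surely, which is strong consistency. ∎

### C. Bounded spectral density

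The auxiliary notation of this subsection is independent of the previous ones. We draw the spectral density at random, and show that its posterior distribution is too spread out for many forecasts to be accurate at once.

**The prior.** By the hypothesis of Theorem V.1, there are $n_r\uparrow\infty$ such that $J_r=\lceil\log_2n_r\rceil\ge2$ satisfies
$$\log\varphi(n_r)\ge4^rJ_r/\log J_r .$$
Let $\alpha_1,\alpha_2,\dots$ be independent centred Gaussian variables with variances
$$b_\ell=10^{-5}\sum_{r\ge1}\frac{2^{-r}}{J_r\,\ell}\,\mathbf 1\{\ell\le2^{J_r}\}.$$
Then $\sum_\ell b_\ell\le2\cdot10^{-5}$. Define
$$g_\alpha(\omega)=2\sum_\ell\alpha_\ell\cos\ell\omega,\qquad f_\alpha=1+\tfrac12\sin g_\alpha ,$$
where the series converges in $L^2$. By Markov's inequality, the set $\Theta=\{\alpha:\|g_\alpha\|_2\le1/100\}$ has positive prior probability.

Let $\mathbf P_\alpha$ be the law of the Gaussian process with covariances $\hat f_\alpha(j)$. Write $\mathsf T_n(h)=(\hat h(i-i'))_{i,i'=1}^n$. The eigenvalues of $\mathsf T_n(f_\alpha)$ lie in $[\frac12,\frac32]$. The conditional mean under $\mathbf P_\alpha$ is
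$$\mu_t(\alpha)=\gamma^T\Sigma^{-1}y,\tag{A.6}$$
where $\Sigma=\mathsf T_{t-1}(f_\alpha)$, $\gamma_i=\hat f_\alpha(t-i)$ and $y=(Y_1,\dots,Y_{t-1})^T$.

**The perturbations.** Fix a large $r$ and write $J=J_r$. Let $K$ be a power of two in $[J^{1/8},2J^{1/8})$. A *scale* is a number $n=2^j$ with $\sqrt J<j\le J$. Divide $(n/2,n]$ into *cells* of $n/K$ consecutive times.

For $n/K\le\ell\le n/2$, put $w_\ell=1/(H\ell)$, where $H$ is chosen so that $\sum_\ell w_\ell=1$. Put $w_\ell=0$ otherwise. Then
$$H\ge c\log J,\qquad\|w\|_2^2\le\max_\ell w_\ell\le K/n .$$
For $s\in(n/2,n]$, define a data-dependent direction and the corresponding function:
$$d_s=(w_\ell Y_{s-\ell})_{\ell\ge1},\qquad u_s(\omega)=2\sum_\ell w_\ell Y_{s-\ell}\cos\ell\omega .$$

Let $\mathbf Y=(Y_1,\dots,Y_n)^T$ and $v=\mathsf T_n(f_\alpha)^{-1}\mathbf Y$, and regard $v$ as a filter. Call $(\alpha,\mathbf Y)$ *typical* if $\alpha\in\Theta$ and the following hold for all $s,t$ in a common cell of $(n/2,n]$:

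(a) $\|\mathbf Y\|_2^2\le3n$ and $\sum_\ell w_\ell Y_{s-\ell}^2\le3$;

(b) $\|u_s\|_\infty^2\le C_1KJ/n$, where $C_1$ is a large absolute constant;

(c) $\|v(\cdot)\|_4^2\le J^{1/8}n$;

(d) $\Big|\frac d{d\lambda}\mu_t(\alpha+\lambda d_s)\big|_{\lambda=0}-\frac12\mathbf 1\{s=t\}\Big|\le\frac1{10}$.

**Lemma A.7.** *For large $r$, every $\alpha\in\Theta$ and every scale, the pair $(\alpha,\mathbf Y)$ is typical with $\mathbf P_\alpha$-probability at least $1-CJ^{-2}$.*

**Proof A.9 (of Lemma A.7).** A quadratic form $Q$ in a Gaussian vector satisfies [24, Theorem 6.7]
$$\mathbf P(|Q-\mathbf EQ|>x)\le C\exp\big(-cx/\sqrt{\operatorname{Var}Q}\big).\tag{A.7}$$
Recall that $n>2^{\sqrt J}$. The forms $\|\mathbf Y\|_2^2/n$ and $\sum_\ell w_\ell Y^2_{s-\ell}$ have mean at most $3/2$ and variance at most $CK/n$. So (A.7) and a union bound give (a).

Each $u_s(\omega)$ is Gaussian with variance at most $CK/n$. By Bernstein's inequality for trigonometric polynomials, $\|u_s\|_\infty$ is at most twice the maximum of $|u_s|$ over $4n$ equally spaced points. A union bound gives (b).

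The covariance of $v$ is at most $2I$. Hence $\mathbf E\|v(\cdot)\|_4^{32}\le\mathbf E\|v(\cdot)\|_{32}^{32}\le Cn^{16}$, and Markov's inequality gives (c).

For (d), use the notation of (A.6), and put
$$A(\omega)=1-\sum_{j=1}^{t-1}(\Sigma^{-1}\gamma)_{t-j}e^{-\mathrm ij\omega},\qquad h=\tfrac12A\cos g_\alpha .$$
Then $\|A-1\|_2\le2\|f_\alpha-1\|_2\le\|g_\alpha\|_2$, and so
$$\|h-\tfrac12\|_2\le\|g_\alpha\|_2\le1/100.\tag{A.8}$$
The derivative of $f_{\alpha+\lambda d_s}$ at $\lambda=0$ is $\frac12u_s\cos g_\alpha$. Differentiating (A.6) shows that the derivative in (d) equals
$$Q=\sum_\ell\sum_{i=1}^{t-1}w_\ell\big(\hat h(t-i-\ell)+\hat h(t-i+\ell)\big)\,Y_{s-\ell}\,(\Sigma^{-1}y)_i .$$

The array of coefficients has Frobenius norm at most $2\|h\|_2\|w\|_2$. Both Gaussian vectors have covariance at most $2I$. Hence $\operatorname{Var}Q\le CK/n$.

Since $s,t$ lie in one cell, $1\le s-\ell<t$ whenever $w_\ell\ne0$. Thus $\mathbf E[Y_{s-\ell}(\Sigma^{-1}y)_i]=\mathbf 1\{i=s-\ell\}$, and
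$$\mathbf EQ=\hat h(t-s)+\sum_\ell w_\ell\,\hat h(t-s+2\ell).$$
The last sum is at most $\|h\|_2\|w\|_2\le C\sqrt{K/n}$ in absolute value. Now (A.7), (A.8) and a union bound over $s,t$ give (d). ∎

Condition on $\mathbf Y$, on the forecaster's seed, and on the $\alpha_\ell$ with $\ell>n/2$. The remaining finitely many coordinates of $\alpha$ have a conditional law $\Pi$ with a positive density $\varpi$. The directions $d_s$ are now fixed, and they involve only these coordinates.

**Lemma A.8.** *Let $M\ge1$ and $\lambda_0=20M$. For all sufficiently large $r$, depending on $M$, every typical pair satisfies the following for all $s,t$ in a common cell.*

*(i) For either sign, $|\mu_t(\alpha\pm\lambda_0d_s)-\mu_t(\alpha)|$ is at least $7M$ if $t=s$, and at most $3M$ if $t\ne s$.*

*(ii) With $\Gamma=CM^22^rJ/\log J$,*
$$\varpi(\alpha+\lambda_0d_s)+\varpi(\alpha-\lambda_0d_s)\ge2e^{-\Gamma}\varpi(\alpha).$$

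**Proof A.10 (of Lemma A.8).** Write $u=u_s$, and let primes denote derivatives along $\alpha+\lambda d_s$. For all $\lambda$,
$$\tfrac12\le f\le\tfrac32,\qquad|f'|\le|u|/2,\qquad|f''|\le u^2/2 .$$
By (A.6), (a) and (b),
$$|\mu_t''|\le C\|u\|_\infty^2\|\mathbf Y\|_2\le CKJ/\sqrt n .$$
This tends to zero as $r\to\infty$, uniformly over the scales. Taylor's formula and (d) prove (i).

For (ii), put $S=\mathsf T_n(f_{\alpha+\lambda d_s})$ and $v_\lambda=S^{-1}\mathbf Y$. The log-likelihood $\mathcal L$ satisfies
$$\mathcal L''=\tfrac12\operatorname{tr}\big((S^{-1}S')^2\big)-\tfrac12\operatorname{tr}(S^{-1}S'')-v_\lambda^TS'S^{-1}S'v_\lambda+\tfrac12v_\lambda^TS''v_\lambda .$$
The first term is nonnegative. Also $\pm S''\preceq\frac12\mathsf T_n(u^2)$ and $\|S'v_\lambda\|_2\le\frac12\|u\,v_\lambda(\cdot)\|_2$. Therefore
$$\mathcal L''\ge-n\|u\|_2^2-\|u\,v_\lambda(\cdot)\|_2^2 .$$

By (a), $\|u\|_2^2\le6K/n$. By Cauchy–Schwarz, (b) and (c),
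$$\|u\,v_0(\cdot)\|_2^2\le\|u\|_\infty\|u\|_2\,\|v_0(\cdot)\|_4^2\le CKJ^{5/8}\le CJ^{3/4}.$$
Moreover, $\|v_\lambda-v_0\|_2\le C|\lambda|\,\|u\|_\infty\sqrt n$. So $\|u\,(v_\lambda-v_0)(\cdot)\|_2\le1$ for $|\lambda|\le\lambda_0$ and large $r$. Thus $\mathcal L''\ge-CJ^{3/4}$ on this interval.

The second derivative of the log prior density is
$$-\sum_\ell\frac{w_\ell^2Y_{s-\ell}^2}{b_\ell}\ge-\frac{10^5\,2^rJ}H\sum_\ell w_\ell Y_{s-\ell}^2\ge-\frac{C\,2^rJ}{\log J}.$$
Hence the average of $\log\varpi$ at the two points $\alpha\pm\lambda_0d_s$ is at least $\log\varpi(\alpha)-\Gamma$. The inequality of arithmetic and geometric means gives (ii). ∎

**Proof A.11 (of Theorem V.1).** We work under the joint law of $\alpha$, $Y$ and the seed. Fix an integer $M\ge1$. Let $E_r$ be the event that $\alpha\in\Theta$, that $\nu(n_r)\ge\varphi(n_r)$, and that $|\hat Y_t-\mu_t(\alpha)|\le M$ for all $t\in\mathcal T$. We show that $\mathbf P(E_r)\to0$.

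There are at most $JK$ cells over all scales. They cover all times up to $n_r$, except for at most $2^{\sqrt J}$. So for large $r$, on $E_r$ some cell contains at least
$$k_r=\exp\big(4^rJ/(2\log J)\big)$$
forecast times.

Fix a cell of scale $n$, and condition as before Lemma A.8. The set $D$ of forecast times in the cell is then fixed, and so are the forecasts at those times. Let
$$\mathcal A=\{\alpha:\ (\alpha,\mathbf Y)\text{ is typical, and }|\hat Y_t-\mu_t(\alpha)|\le M\text{ for all }t\in D\}.$$
For $s\in D$, put $\mathcal A_s=(\mathcal A+\lambda_0d_s)\cup(\mathcal A-\lambda_0d_s)$.

By Lemma A.8(i), at any point of $\mathcal A_s$ the error is at least $6M$ at time $s$, and at most $4M$ at the other times of $D$. The sets $\mathcal A_s$ are therefore disjoint. Integrating Lemma A.8(ii) over $\mathcal A$ gives $\Pi(\mathcal A_s)\ge e^{-\Gamma}\Pi(\mathcal A)$. Hence
$$\Pi(\mathcal A)\le e^\Gamma/k_r\qquad\text{whenever }|D|\ge k_r .$$

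Summing this over the cells, and Lemma A.7 over the at most $J$ scales, we obtain
$$\mathbf P(E_r)\le\frac CJ+JK\exp\Big(\big(CM^22^r-\tfrac12\,4^r\big)\frac J{\log J}\Big)\longrightarrow0 .$$

Suppose that $\alpha\in\Theta$, that $\nu(n)\ge\varphi(n)$ for all large $n$, and that the errors are bounded. Then, for some integer $M$, the event $E_r$ occurs for all large $r$. This has probability zero. By Fubini's theorem, the conclusion of Theorem V.1 holds under $\mathbf P_\alpha$ for prior-almost every $\alpha\in\Theta$. Since $\Theta$ has positive prior probability, such an $\alpha$ exists. ∎
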